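# Dual Ascent with Infinite-Horizon Chance Constraints: A Corrected Convergence Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cordiano, He, and De Schutter proposed a dual-ascent algorithm for optimal control under an infinite-horizon joint chance constraint. Their main claim is that it converges to a deterministic Markov policy that is feasible and optimal. We show that this claim is false as stated, and we give a short proof of a corrected version. Whenever the policies converge, their limit is feasible and optimal. In every case, some deterministic Markov cluster policy is feasible, and mixing it with a second one is optimal. The proof rests on one inequality for the multipliers and one for the Bellman function. Given a finite dual optimum, it needs neither Slater's condition, nor a bounded cost, nor a condition on the boundary of the safe set. Strong duality follows as a by-product.

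## I. Introduction

A controller for a safety-critical system must often keep the whole state trajectory in a safe set with a prescribed probability. Such a joint chance constraint couples all time steps. A standard remedy is to record past violations in the state and to price the constraint with a Lagrange multiplier. Dynamic programming then gives a deterministic policy for each multiplier, and it remains to decide whether these policies solve the constrained problem.

For finite-state average-reward problems with one constraint, Beutler and Ross [2] combine two policies obtained as limits from the two sides of the critical multiplier. Sennott [3] treats countable state spaces. For finite-horizon joint chance constraints, Schmid et al. show that a mixture of two deterministic policies is optimal [4], and that the safest policy minimizing the Lagrangian at the optimal multiplier is feasible [5, Proposition 4.5]. These are the results closest to ours. Piunovskiy and Zhang [6] obtain optimal mixtures on Borel spaces through occupation measures. They require a weakly continuous kernel and an infinite cost for non-absorbing policies, and neither requirement need hold here. It is also known that the policies produced by dual methods can keep switching [7].

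The infinite-horizon chance-constrained problem is studied by Cordiano, He, and De Schutter [1]. Their main result, stated in their abstract and based on their Propositions 1–4, is that dual ascent converges to a feasible and optimal deterministic Markov policy. Their argument uses a perturbation function, continuity of the value iterates, and the Stolz–Cesàro theorem. The last step takes for granted that the risks of the iterates converge to the risk of the final policy. This can fail, and **the literal claim is false, so we cannot prove it as stated**. Our contributions are the following.

1. *A shorter proof for limit policies.* With that convergence hypothesis made explicit, both feasibility and optimality follow from a single inequality for the multipliers. No duality theorem is needed.
2. *Feasibility without a convergence hypothesis.* We prove that the iterates always have a feasible deterministic cluster policy that is greedy at the optimal multiplier. Thus [1, Proposition 4] holds for a suitable choice among the minimizing inputs. We also prove that any pointwise limit of the iterates is feasible and optimal.
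3. *A counterexample.* In a scalar problem satisfying all assumptions of [1], the policies do not converge, one greedy policy is infeasible, and no deterministic policy is optimal.

Sections II and III recall the problem and its reformulation. Section IV proves the corrected theorem, Section V gives the counterexample, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Preliminaries and notation

We write $[a]_{\ge0}=\max\{a,0\}$ and abbreviate "lower semicontinuous" to lsc. Let $\mathcal S$ be a metric space and $\mathcal U\subset\mathbb R^m$ a non-empty compact set. Besides basic integration theory, we use only two standard selection theorems.

- **(S1)** [8, Proposition 7.33]. If $G:\mathcal S\times\mathcal U\to[0,\infty]$ is lsc, then $\min_uG(\cdot,u)$ is lsc, and some Borel map $\mathcal S\to\mathcal U$ attains the minimum at every point.
- **(S2)** [9]. Suppose the sets $K(s)\subseteq\mathcal U$ are non-empty and closed, and $\{s:K(s)\cap O\neq\emptyset\}$ is Borel for every open ball $O$. Then some Borel map $\pi$ satisfies $\pi(s)\in K(s)$ for all $s$.

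### B. Problem statement

Consider the system $x_{t+1}=f(x_t,u_t,d_t)$, with $x_t\in\mathbb R^n$, $u_t\in\mathcal U$, and i.i.d. disturbances $d_t\in\mathbb R^q$. Let $\Gamma$ be the set of Borel, history-dependent, randomized policies. Given $x_0\in\mathcal X$, $\gamma\in(0,1)$, and $\varepsilon\in[0,1)$, the problem is

$$
\inf_{\pi\in\Gamma}\ \mathbb E^\pi\Big[\sum_{t=0}^\infty\gamma^t\ell(x_t,u_t)\Big]
\quad\text{s.t.}\quad
\mathbb P^\pi(x_t\in\mathcal X\ \ \forall t\ge0)\ge1-\varepsilon. \tag{1}
$$

**Assumption 1.** The functions $f$ and $\ell\ge0$ are continuous, $\mathcal X$ is closed, and $\mathcal U$ is compact and non-empty.

This is implied by [1, Assumption 1]. Assumptions 2 and 3 of [1], on the boundedness of $\ell$ and on the probability of hitting $\partial\mathcal X$, are not used.

## III. Tractable Reformulation

### A. State augmentation

We use the augmented state of [1], namely $s=(x,\xi,\psi,\phi)\in\mathcal S:=\mathbb R^n\times\{0,1\}^2\times[0,1]$. It evolves by

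$$
F(s,u,d)=\big(y,\ \xi\mathbf 1_{y\in\mathcal X},\ \xi\mathbf 1_{y\notin\mathcal X},\ \gamma\phi\big),\qquad y=f(x,u,d).
$$

The cost and the risk of a policy started at $s$ are

$$
C^\pi(s)=\mathbb E^\pi_s\Big[\sum_{t=0}^\infty\phi_t\ell(x_t,u_t)\Big],\qquad
R^\pi(s)=\mathbb E^\pi_s\Big[\sum_{t=0}^\infty\psi_t\Big].
$$

Since $\psi_{t+1}=\xi_t-\xi_{t+1}$, the second sum telescopes, and $0\le R^\pi\le2$. Fix any $s_0\in\mathcal S$ and let

$$
V^\star=\inf\{C^\pi(s_0):\pi\in\Gamma,\ R^\pi(s_0)\le\varepsilon\}. \tag{2}
$$

A policy is *feasible* if $R^\pi(s_0)\le\varepsilon$, and *optimal* if in addition $C^\pi(s_0)=V^\star$. For $s_0=(x_0,1,0,1)$, we have $\phi_t=\gamma^t$, and $\sum_t\psi_t$ is the indicator of ever leaving $\mathcal X$. In that case (2) is exactly (1).

We identify a Borel map $\pi:\mathcal S\to\mathcal U$ with a deterministic stationary Markov policy, and write $P^\pi v(s)=\mathbb E_d[v(F(s,\pi(s),d))]$. Let $A$ be a Borel set that is almost surely invariant under $\pi$. For Borel functions $g,v\ge0$ on $A$, iterating the left-hand inequality gives

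$$
g+P^\pi v\le v\ \text{ on }A
\quad\Longrightarrow\quad
\mathbb E_s^\pi\Big[\sum_{t=0}^\infty g(s_t)\Big]\le v(s)\ \text{ for }s\in A. \tag{3}
$$

### B. Lagrange dual framework

For $\lambda\ge0$, define

$$
\begin{aligned}
J(s,\lambda)&=\inf_{\pi\in\Gamma}\{C^\pi(s)+\lambda R^\pi(s)\},\\
D(\lambda)&=J(s_0,\lambda)-\lambda\varepsilon,\qquad D^\star=\sup_{\lambda\ge0}D(\lambda).
\end{aligned}
$$

Every feasible policy satisfies $D(\lambda)\le C^\pi(s_0)$, so $D^\star\le V^\star$. Hence a policy is optimal as soon as

$$
R^\pi(s_0)\le\varepsilon\qquad\text{and}\qquad C^\pi(s_0)\le D^\star. \tag{4}
$$

Let $B=\{s:J(s,0)<\infty\}$. Because $0\le R^\pi\le2$, the function $J(s,\cdot)$ is finite, concave, and 2-Lipschitz for $s\in B$. It is identically $+\infty$ for $s\notin B$. If $\ell$ is bounded, then $B=\mathcal S$.

**Assumption 2.** The value $D^\star$ is finite and attained.

This is the hypothesis $\lambda^\star(s_0)<\infty$ of [1, Proposition 4], apart from the degenerate case in which every policy has infinite cost. It holds under Slater's condition, since a finite-cost policy with risk below $\varepsilon$ forces $D(\lambda)\to-\infty$ as $\lambda\to\infty$.

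## IV. Dual-Ascent Algorithm

We first show that the inner minimization has deterministic solutions. We then show that the iterates approach each inequality in (4) along a subsequence, and finally pass to the limit.

### A. Inner minimization problem

Define

$$
Q(s,u,\lambda)=\phi\ell(x,u)+\lambda\psi+\mathbb E_d[J(F(s,u,d),\lambda)].
$$

A Borel map $\pi:\mathcal S\to\mathcal U$ is *$\lambda$-greedy* if $\pi(s)$ minimizes $Q(s,\cdot,\lambda)$ for every $s$.

The next proof is the classical one for non-negative costs [8], with one added observation. Although $F$ jumps at $\partial\mathcal X$, the value can only jump upwards when the state leaves the closed set $\mathcal X$. Such a jump preserves lower semicontinuity.

**Proposition 1.** *Under Assumption 1, for each $\lambda\ge0$ the functions $J(\cdot,\lambda)$ and $Q(\cdot,\cdot,\lambda)$ are lsc, and $J(s,\lambda)=\min_uQ(s,u,\lambda)$. A $\lambda$-greedy policy exists, and every such policy satisfies $C^\pi+\lambda R^\pi=J(\cdot,\lambda)$.*

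*Proof.* Set $J_0=0$ and

$$
Q_h(s,u)=\phi\ell(x,u)+\lambda\psi+\mathbb E_d[J_h(F(s,u,d))],\qquad J_{h+1}(s)=\inf_{u}Q_h(s,u).
$$

We show by induction that $J_h$ and $Q_h$ are lsc and that

$$
J_h(x,1,0,\phi)\le J_h(x,0,1,\phi)\le J_h(x,0,0,\phi)+\lambda. \tag{5}
$$

Suppose $J_h$ is lsc and satisfies (5), as $J_0$ does. If $\xi=0$, then $J_h(F(s,u,d))=J_h(y,0,0,\gamma\phi)$. If $\xi=1$, then (5) gives

$$
J_h(F(s,u,d))=\min\{J_h(y,0,1,\gamma\phi),\ J_h(y,1,0,\gamma\phi)+\iota(y)\},
$$

where $\iota$ is $0$ on $\mathcal X$ and $+\infty$ elsewhere. Both expressions are lsc in $(y,\phi)$. By the continuity of $f$ and Fatou's lemma, $Q_h$ is lsc, and by (S1) so is $J_{h+1}$. Moreover, (5) gives

$$
Q_h((x,1,0,\phi),u)\le Q_h((x,0,0,\phi),u)+\lambda=Q_h((x,0,1,\phi),u).
$$

Minimizing over $u$ completes the induction.

The sequences $J_h$ and $Q_h$ increase to lsc limits $J_\infty$ and $Q_\infty$, with $J_\infty(s)\le Q_\infty(s,u)$. For each $s$, the sets $\{u:Q_h(s,u)\le J_\infty(s)\}$ are non-empty, compact, and nested. They have a common point, so $J_\infty=\min_uQ_\infty$. By monotone convergence, $Q_\infty=\phi\ell+\lambda\psi+\mathbb E_d[J_\infty\circ F]$.

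For any $\pi\in\Gamma$, applying $J_{j+1}\le Q_j$ along the first $h$ steps gives $J_h\le C^\pi+\lambda R^\pi$. Thus $J_\infty\le J(\cdot,\lambda)$. Conversely, (S1) provides a Borel minimizer of $Q_\infty$, and by (3) every such minimizer $\pi$ satisfies $C^\pi+\lambda R^\pi\le J_\infty$. Hence $J_\infty=J(\cdot,\lambda)$ and $Q_\infty=Q(\cdot,\cdot,\lambda)$, and all claims follow. ∎

In particular, $B$ is Borel. It is almost surely invariant under any $\lambda$-greedy policy $\pi$, since $P^\pi J(\cdot,\lambda)\le J(\cdot,\lambda)$.

### B. Dual-ascent iterations

As in [1, Eq. (23)], fix one $\lambda$-greedy policy $\pi(\cdot,\lambda)$ for each $\lambda$, with ties broken arbitrarily. Starting from $\lambda_0=0$, the algorithm of [1] sets

$$
\pi_k=\pi(\cdot,\lambda_k),\qquad r_k=R^{\pi_k}(s_0),\qquad
\lambda_{k+1}=[\lambda_k+\alpha_k(r_k-\varepsilon)]_{\ge0}, \tag{6}
$$

where $\alpha_k\ge0$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$. Write $c_k=C^{\pi_k}(s_0)$. By Proposition 1,

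$$
c_k+\lambda_k(r_k-\varepsilon)=D(\lambda_k). \tag{7}
$$

The next result comes from the usual distance estimate for subgradient methods. Its use for primal bounds is also standard; see [10].

**Proposition 2.** *Under Assumptions 1 and 2, $\lambda_k$ converges to a maximizer $\lambda^\star$ of $D$, and*

$$
\liminf_k r_k\le\varepsilon,\qquad\liminf_k c_k\le D^\star. \tag{8}
$$

*Proof.* For $\nu\ge0$, let $b_k(\nu)=c_k+\nu(r_k-\varepsilon)-D(\lambda_k)$. The projection is non-expansive and $|r_k-\varepsilon|\le2$, so (6) and (7) give

$$
(\lambda_{k+1}-\nu)^2\le(\lambda_k-\nu)^2-2\alpha_kb_k(\nu)+4\alpha_k^2. \tag{9}
$$

Therefore $\liminf_kb_k(\nu)\le0$, since otherwise summing (9) would make a square negative. We use this for three choices of $\nu$.

For $\nu=0$, it gives $\liminf_kc_k\le D^\star$. For $\nu>0$, since $c_k\ge0$, it gives $\liminf_kr_k\le\varepsilon+D^\star/\nu$. Letting $\nu\to\infty$ proves (8).

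For a maximizer $\nu$ of $D$, we have $b_k(\nu)\ge D^\star-D(\lambda_k)\ge0$. Hence $D(\lambda_k)\to D^\star$ along a subsequence, and

$$
\sup_{j\ge k}(\lambda_j-\nu)^2\le(\lambda_k-\nu)^2+4\sum_{i\ge k}\alpha_i^2. \tag{10}
$$

So the multipliers are bounded, and by the continuity of $D$ a subsequence converges to a maximizer $\lambda^\star$. Taking $\nu=\lambda^\star$ in (10) and $k\to\infty$ along that subsequence proves $\lambda_k\to\lambda^\star$. ∎

### C. Convergence analysis

If the risks $r_k$ converge to the risk of a $\lambda^\star$-greedy policy, as the proof in [1] supposes, then (7) and (8) already give (4). This is Theorem 1(b)(i) below. We need one more proposition to dispense with that supposition.

A *cluster policy* of a sequence of Borel maps $\sigma_k:\mathcal S\to\mathcal U$ is a Borel map $\sigma$ such that $\sigma(s)$ is a cluster point of $\{\sigma_k(s)\}$ for every $s$. The subsequence may depend on $s$. A cluster policy always exists by (S2). Indeed, the set of cluster points is non-empty and closed, and it meets the open ball with center $u$ and radius $\rho$ exactly when $\liminf_k\|\sigma_k(s)-u\|<\rho$.

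Greedy policies can be discontinuous, so their trajectories need not converge. Instead, in the spirit of envelope theorems [11], we take limits of supporting lines in the multiplier, one state at a time.

Let $\pi$ be $\lambda$-greedy. Inserting $J(\cdot,\nu)\le C^\pi+\nu R^\pi$ into the definition of $Q$ gives, for $s\in B$ and all $\nu\ge0$,

$$
J(s,\nu)\le Q(s,\pi(s),\nu)\le C^\pi(s)+\nu R^\pi(s)=J(s,\lambda)+(\nu-\lambda)R^\pi(s). \tag{11}
$$

If $\pi'$ is $\nu$-greedy, adding (11) to its counterpart for $\pi'$ shows that the risk is non-increasing in the multiplier:

$$
(\nu-\lambda)(R^\pi-R^{\pi'})\ge0\quad\text{on }B. \tag{12}
$$

**Proposition 3.** *Under Assumption 1, let $\nu_k\ge0$ converge strictly monotonically to $\lambda<\infty$, and let $\sigma_k$ be $\nu_k$-greedy. Then every cluster policy $\sigma$ of $\{\sigma_k\}$ is $\lambda$-greedy, and $R^{\sigma_k}\to R^\sigma$ and $C^{\sigma_k}\to C^\sigma$ pointwise on $B$.*

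*Proof.* Outside $B$ every input minimizes $Q$, so we work on $B$. By (12), the functions $R_k:=R^{\sigma_k}$ converge monotonically to a bounded function $R\ge0$. Hence $C^{\sigma_k}=J(\cdot,\nu_k)-\nu_kR_k$ converges to $C:=J(\cdot,\lambda)-\lambda R\ge0$.

Fix $s\in B$. Apply (11) to $\sigma_k$, and let $k\to\infty$ along a subsequence on which $\sigma_k(s)\to\sigma(s)$. Since $Q$ is lsc in the input,

$$
Q(s,\sigma(s),\nu)\le J(s,\lambda)+(\nu-\lambda)R(s)\qquad\text{for all }\nu\ge0. \tag{13}
$$

The choice $\nu=\lambda$ shows that $\sigma$ is $\lambda$-greedy. Thus $C^\sigma+\lambda R^\sigma=C+\lambda R$, and it remains to prove $R^\sigma=R$.

By (11), $J(\cdot,\nu_k)-J(\cdot,\lambda)\ge(\nu_k-\lambda)R_k$. Using this at the next state, and then (13) with $\nu=\nu_k$, we obtain

$$
\begin{aligned}
(\nu_k-\lambda)\big(\psi+P^\sigma R_k(s)\big)
&\le Q(s,\sigma(s),\nu_k)-Q(s,\sigma(s),\lambda)\\
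&\le(\nu_k-\lambda)R(s).
\end{aligned}
$$

Divide by $\nu_k-\lambda$ and let $k\to\infty$, using bounded convergence.

If $\nu_k\downarrow\lambda$, we get $\psi+P^\sigma R\le R$, so $R^\sigma\le R$ by (3). The reverse inequality follows from (12).

If $\nu_k\uparrow\lambda$, we get $\psi+P^\sigma R\ge R$. Subtracting $\lambda$ times this inequality from $Q(s,\sigma(s),\lambda)=J(s,\lambda)$ gives

$$
\phi\ell(x,\sigma(s))+P^\sigma C(s)\le C(s).
$$

By (3), $C^\sigma\le C$. Since $\lambda>0$, this means $R^\sigma\ge R$. The reverse inequality again follows from (12). ∎

We can now prove the corrected form of the main result of [1].

**Theorem 1.** *Under Assumptions 1 and 2, the multipliers in (6) converge to a dual maximizer $\lambda^\star$, and the following hold.*

*(a) Some cluster policy $\pi^+$ of $\{\pi_k\}$ is $\lambda^\star$-greedy and feasible.*

*(b) A deterministic stationary Markov policy $\pi^\star$ is feasible and optimal if it is the limit of the iterates in either of these senses:*

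- *(i) $\pi^\star$ is $\lambda^\star$-greedy and $r_k\to R^{\pi^\star}(s_0)$;*
- *(ii) $\pi_k\to\pi^\star$ pointwise on $\mathcal S$, or merely on a Borel set that almost surely contains the trajectory of $\pi^\star$ from $s_0$.*

*(c) Strong duality holds, that is, $V^\star=D^\star$. A mixture of $\pi^+$ and a second $\lambda^\star$-greedy cluster policy $\pi^-$ is optimal.*

*Proof.* The multipliers converge by Proposition 2. Choose a subsequence along which $r_k$ tends to its lower limit, and refine it so that $\lambda_k$ is constant or strictly monotone. Let $\pi^+$ be a cluster policy of this subsequence. It is $\lambda^\star$-greedy, and its risk and cost at $s_0$ are the limits of $r_k$ and $c_k$ along the subsequence. This is immediate in the constant case, where the policies coincide, and is Proposition 3 otherwise. Construct $\pi^-$ in the same way from the lower limit of $c_k$. Then (8) gives

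$$
R^{\pi^+}(s_0)\le\varepsilon,\qquad C^{\pi^-}(s_0)\le D^\star, \tag{14}
$$

which proves (a).

In case (b)(i), equation (7) gives $c_k\to J(s_0,\lambda^\star)-\lambda^\star R^{\pi^\star}(s_0)=C^{\pi^\star}(s_0)$. So (8) is exactly (4) for $\pi^\star$.

In case (b)(ii), both $\pi^+$ and $\pi^-$ agree with $\pi^\star$ on the given set. The three policies therefore generate the same trajectory from $s_0$ almost surely, and (14) is exactly (4) for $\pi^\star$.

For (c), if $\pi^-$ is feasible, then it satisfies (4). Otherwise $R^{\pi^+}(s_0)\le\varepsilon<R^{\pi^-}(s_0)$, and choosing between the two policies with a suitably biased coin gives risk exactly $\varepsilon$. Both policies satisfy $C^\pi(s_0)+\lambda^\star(R^\pi(s_0)-\varepsilon)=D^\star$, so the mixture has cost $D^\star$. The mixture belongs to $\Gamma$: toss the coin when the two policies first disagree, after which the input history records the outcome. In both cases $V^\star=D^\star$. ∎

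## V. A Counterexample

The qualifications in Theorem 1 cannot be dropped. That randomization may be needed under constraints is well known [2], [4]. The following example shows that the assumptions of [1] do not prevent it.

### A. Setup

Take $\mathcal X=[-2,1]$, $\mathcal U=[0,1]$, $x_0=-1$, $\varepsilon=1/2$, any $\gamma\in(0,1)$, and $d_t$ uniform on $[0,1]$. With $w(x)=\min\{1,[-x]_{\ge0}\}$, let

$$
f(x,u,d)=w(x)u+d,\qquad \ell(x,u)=w(x)\,[1-u^2]_{\ge0}.
$$

For $t\ge1$ we have $x_t\ge0$, so the stage cost vanishes and $x_{t+1}=d_t\in\mathcal X$. Only $x_1=u_0+d_0$ can leave $\mathcal X$. Hence, for $s_0=(-1,1,0,1)$,

$$
C^\pi(s_0)=1-\mathbb E^\pi[u_0^2],\qquad R^\pi(s_0)=\mathbb E^\pi[u_0].
$$

The data are continuous, the sets are compact, the cost is bounded, and the next state always has a density. The input $u_0=0$ has zero risk. Thus Assumptions 1–3 of [1] hold, with $\bar{\mathcal X}=\mathcal X$ in their notation, and so does Slater's condition.

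### B. Results and comparison

The function $Q(s_0,u,\lambda)=1-u^2+\lambda u$ is strictly concave in $u$, so its minimizers lie in $\{0,1\}$. It follows that $D(\lambda)=\min\{1,\lambda\}-\lambda/2$, whose unique maximizer is $\lambda^\star=1$, with $D^\star=1/2$. We draw three conclusions.

1. *A $\lambda^\star$-greedy policy can be infeasible.* At $\lambda^\star=1$, the input $u_0=1$ is greedy and has risk $1$. So [1, Proposition 4] fails for an arbitrary choice of minimizer.
2. *The policies never converge.* We have $r_k=\pi_k(s_0)\in\{0,1\}$. If this sequence converged, it would be eventually constant, and (6) would drive $\lambda_k$ to $0$ or to $\infty$. This contradicts $\lambda_k\to1$. So the limit required in the Stolz–Cesàro step of [1] does not exist, for any admissible step sizes and any tie-breaking.
3. *No deterministic policy is optimal.* A feasible deterministic policy, even a history-dependent one, has $u_0\le1/2$ and hence cost at least $3/4$. A fair coin between $u_0=0$ and $u_0=1$ is feasible and costs $1/2$.

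In this example, the policies $\pi^+$ and $\pi^-$ of Theorem 1 apply $u_0=0$ and $u_0=1$, respectively.

## VI. Conclusions

The dual ascent of [1] need not converge to an optimal deterministic policy, because such a policy need not exist. Given a finite dual optimum, it always has a feasible deterministic Markov cluster policy, and its limit is feasible and optimal whenever there is one. Beyond the Bellman equation, the proof uses only the distance estimate (9) and the supporting-line inequality (11). These replace the perturbation analysis, the continuity argument, and the Stolz–Cesàro step of [1]. The results concern exact dynamic programming; the neural-network approximation in [1] is not addressed.

## References

[1] F. Cordiano, K. He, and B. De Schutter, "Learning-based stochastic optimal control with infinite-horizon probabilistic constraints," arXiv:2608.01151, 2026.

[2] F. J. Beutler and K. W. Ross, "Optimal policies for controlled Markov chains with a constraint," *J. Math. Anal. Appl.*, vol. 112, pp. 236–252, 1985.

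[3] L. I. Sennott, "Constrained average cost Markov decision chains," *Probab. Engrg. Inform. Sci.*, vol. 7, 1993.

[4] N. Schmid, M. Fochesato, S. H. Q. Li, T. Sutter, and J. Lygeros, "Computing optimal joint chance constrained control policies," arXiv:2312.10495, 2023.

[5] N. Schmid, M. Fochesato, T. Sutter, and J. Lygeros, "Joint chance constrained optimal control via linear programming," arXiv:2402.19360, 2024.

[6] A. Piunovskiy and Y. Zhang, "Extreme occupation measures in Markov decision processes with an absorbing state," *SIAM J. Control Optim.*, vol. 62, no. 1, pp. 65–90, 2024.

[7] M. Calvo-Fullana, S. Paternain, L. F. O. Chamon, and A. Ribeiro, "State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards," arXiv:2102.11941, 2021.

[8] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Athena Scientific, 1996.

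[9] K. Kuratowski and C. Ryll-Nardzewski, "A general theorem on selectors," *Bull. Acad. Polon. Sci.*, vol. 13, pp. 397–403, 1965.

[10] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. Optim.*, vol. 19, no. 4, pp. 1757–1780, 2009.

[11] P. Milgrom and I. Segal, "Envelope theorems for arbitrary choice sets," *Econometrica*, vol. 70, no. 2, pp. 583–601, 2002.
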